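\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jt}{\mathcal{J}^{\mathrm{tile}}}
\newcommand{\Jb}{\mathcal{J}^{\mathrm{basis}}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

\begin{document}
\title{Distributed Simulation of Product-Basis Measurements Can Cost Nearly as Much as Teleportation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $p$ distributed transmitters (Txs) holds one $d$-dimensional component of a quantum state, and a receiver (Rx) must learn the outcome of a joint instrument. Known distributed compression protocols cover instruments made of local instruments and classical post-processing. We ask how much entanglement is needed for the larger class with product Kraus operators, none of which can create entanglement. For every fixed $p\ge2$ and all large $d$, we construct an orthonormal basis of product vectors whose measurement on a maximally mixed source costs $(p-1-o(1))\log_2d$ ebits per copy, even with block coding and unlimited classical interaction. This is the largest possible cost to leading order, since teleportation implements any POVM with $(p-1)\log_2d$ ebits. The trade-off with accuracy is also that of teleportation. For every $\delta\in(0,1)$, all $d\ge d_0(p,\delta)$ and every $n$, parties who receive $n$ independent uniformly random basis states, and the entanglement needed to teleport $k$ of them, identify $k+\delta n$ or more with probability at most $\delta^n$. The same cost is incurred by an instrument whose POVM needs no entanglement at all. Our converse compares each Tx's view of the source with a random list, and uses tilings by boxes whose sides form an expander.
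\end{abstract}

\section{Introduction}
Winter's measurement compression theorem \cite{Winter} prices a measurement by the resources that reproduce its action on many copies of a state. The theory has since been carried to receivers with side information \cite{WHBH}, to distributed components \cite{AHP} and, by Bernard and Padakandla \cite{BP1,BP2}, to distributed \emph{instruments}, for which the post-measurement state must also be reproduced. The distributed protocols use classical links and assume that the instrument consists of local instruments followed by classical post-processing. Here we study the price of going one step beyond that assumption.

Our network has $p$ transmitters (Txs), each holding a $d$-dimensional component of the source, and a receiver (Rx). Classical communication is free and may be interactive. We count the maximally entangled pairs that are consumed. The instruments of interest have \emph{product Kraus operators}. The basic example is the measurement of an orthonormal basis of product vectors. Such an instrument cannot create entanglement, and one may expect it to be much cheaper than a general joint measurement. Any POVM can be performed by teleporting $p-1$ components to the remaining Tx, at $(p-1)\log_2d$ ebits per copy. Does product structure always save a constant fraction of this?

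Let us recall what is known. Bennett et al.~\cite{BDF} found a product basis of two qutrits that cannot be measured by local operations and classical communication (LOCC), and gave an entanglement-assisted protocol for it. The error of unassisted protocols on such bases is studied in \cite{CLMO,CB}. Cohen \cite{Cohen} measured several families of product states with less entanglement than teleportation uses, and asked whether this can be done for all operations with product Kraus operators. Bandyopadhyay, Brassard, Kimmel and Wootters \cite{BBKW} derived lower bounds on the entanglement cost of measurements, including bounds valid for block coding. These rest on the entanglement that the measurement can create. Full teleportation cost is known to be necessary for certain entangled bases \cite{BBKW,Ban}. For product bases, we are not aware of a published lower bound that grows with $d$.

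Two difficulties stand out. Firstly, an argument that relaxes LOCC to separable or PPT operations gives nothing, since those classes measure a product basis for free. One must use the turn-taking structure of a protocol, with no control on its number of rounds. Secondly, single-copy bounds need not survive block coding. Joint processing can even drive the probability of identifying $n$ independent states to one \cite{AK}.

We answer the above question in the negative. For fixed $p$ and large $d$, we construct a product basis and prove an outer bound valid at every blocklength (Theorem~\ref{Thm:Outer}). It implies that no protocol identifies appreciably more of $n$ uniformly random basis states than it could have teleported (Theorem~\ref{Thm:Threshold}). The cost of simulating the measurement is therefore $(p-1-o(1))\log_2d$ ebits per copy, with an exponential strong converse at that rate (Theorem~\ref{Thm:Cost}). Thus the savings that Cohen asked about are in general of lower order at best. The construction also separates POVMs from instruments. A certain POVM is a classical function of local measurement outcomes, so it is covered by \cite{AHP,BP1} and costs no entanglement. Preserving its L\"uders post-measurement state costs $(p-1-o(1))\log_2d$ ebits.

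We close with the tools and their origins. Building product bases from tilings goes back to \cite{BDF}. We pass to a distribution under which the protocol succeeds, as in the strong converses of Tyagi and Watanabe \cite{TW}, and measure its distance from a classical protocol by a sum of conditional informations, as Braverman, Rao, Weinstein and Yehudayoff do \cite{BRWY}. We tensorize in the manner of the less noisy order of K\"orner and Marton \cite{KM}, whose descriptions through concavity and $\chi^2$-divergence are in \cite{vD,MP}. The main new ingredient is Lemma~\ref{Lem:List}. For an expanding tiling, it shows that a random list of tiles is almost less noisy than any one Tx's input, with an error that is bounded after summing over \emph{all} rounds. This is what gives the sharp constant $p-1$.

\section{Preliminaries and Problem Statements}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. Logarithms are natural, so a cost of $\log K$ is $\log_2K$ ebits. Hilbert spaces are finite dimensional. $H$, $I$ and $D$ denote Shannon entropy, mutual information and relative entropy. An element $x=(x^{(1)},\dots,x^{(p)})\in[d]^p$ is called a \emph{cell}, and labels the computational basis vector $\ket{x}$ of $\mathcal{H}_{A}=\mathcal{H}_{A_1}\otimes\dots\otimes\mathcal{H}_{A_p}=(\mathbb{C}^d)^{\otimes p}$. For a sequence of cells $x_1,\dots,x_n$ and $F\subseteq[n]$, we let $x_F=(x_t:t\in F)$ and $x^{(i)}_F=(x^{(i)}_t:t\in F)$. The number $p\ge2$ is fixed, and $o(1)$ refers to $d\to\infty$.

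\subsection{Entanglement-Assisted Simulation: Objects and Problem Statements}
An instrument $\mathcal{J}$ from $A$ to $B_1\cdots B_p$ is a finite family of completely positive maps $\mathcal{J}_y$ with trace preserving sum. It acts as $\rho\mapsto\sum_y\mathcal{J}_y(\rho)\otimes\proj{y}$, and is a POVM when the $B_i$ are trivial. It has \emph{product Kraus operators} if each $\mathcal{J}_y$ has Kraus operators of the form $V_1\otimes\dots\otimes V_p$. The instruments called separable in \cite{BP1} form a subclass.

\begin{definition}\label{Def:Protocol}
In a \emph{$K$-protocol on $n$ copies}, Tx $i$ starts with $A_i^n$ and the Rx starts with no input. The parties take turns in a fixed order for an arbitrary finite number $L$ of steps. At step $j$ one party applies a local instrument, chosen according to the earlier messages, and broadcasts its outcome $M_j$. Before any step, and depending on the messages so far, pairs of parties may be supplied with maximally entangled states. For every transcript $M=(M_1,\dots,M_L)$, the product of the Schmidt ranks of the supplied states is at most $K$. The last message is the Rx's output.
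\end{definition}

Common randomness is free in this model. Sending a $D$-dimensional quantum system contributes a factor $D$ to $K$, by teleportation. Our outer bounds therefore also apply to quantum communication, and to networks whose classical links are more restricted.

\begin{definition}\label{Def:Cost}
Let $\varphi^{RA}$ be the maximally entangled purification of the maximally mixed state on $A$. A $K$-protocol on $n$ copies \emph{$\eta$-simulates} $\mathcal{J}$ if, on input $\varphi^{\otimes n}$, it leaves $B_i^n$ with Tx $i$, and the joint state of $R^n$, $B_1^n\cdots B_p^n$ and the Rx's output is within trace norm $\eta$ of $((\mathrm{id}_R\otimes\mathcal{J})(\varphi))^{\otimes n}$. The \emph{entanglement cost} $E(\mathcal{J})$ is the infimum of all $E$ such that, for every $\eta>0$ and all large $n$, some protocol with $\log K\le nE$ $\eta$-simulates $\mathcal{J}$.
\end{definition}

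\begin{definition}\label{Def:Identify}
In the \emph{identification problem} for an orthonormal basis $\mathcal{B}$ of $\mathcal{H}_A$, the $n$ copies are prepared in independent uniformly random elements of $\mathcal{B}$, and the Rx outputs a guess for each. A copy is \emph{identified} if its guess is correct.
\end{definition}

\section{Entanglement Cost of Multi-Party Instrument Simulation}
All our bounds concern one construction, which we describe first. Set
\begin{equation}\label{Eq:Par}
\eps=(\log d)^{-1/(7p)},\qquad r=\lceil(p+3)/\eps\rceil,\qquad s=\lceil r^2/\eps^4\rceil,\qquad c=10p(p+1).
\end{equation}
As $d\to\infty$ we have $\eps\to0$, $s\to\infty$ and $s^p=O((\log d)^{6/7})$. Hence
\begin{equation}\label{Eq:Growth}
s^{2s^p}=d^{o(1)},\qquad \log s+\log(1/\eps)=o(\eps\log d).
\end{equation}
Unless stated otherwise, ``large $d$'' means that $d$ exceeds a threshold depending only on $p$.

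\begin{definition}\label{Def:Tiling}
An \emph{expanding tiling} is a partition $\mathcal{Z}$ of $[d]^p$ into boxes $z=S_{z,1}\times\dots\times S_{z,p}$, called tiles. Each tile is either a single cell or \emph{proper}, meaning that $|S_{z,i}|=s$ for all $i$. Moreover,
\begin{itemize}
\item[(T1)] the single-cell tiles cover at most a fraction $s^{-2}$ of $[d]^p$, and
\item[(T2)] for every $i\in[p]$ and $T\subseteq[d]$ with $|T|\le d^{1-\eps}$, at most $|T|$ proper tiles satisfy $|S_{z,i}\cap T|\ge r$.
\end{itemize}
\end{definition}

\begin{proposition}\label{Prop:Exist}
An expanding tiling exists for all large $d$.
\end{proposition}

The proof, a random greedy packing, is in Appendix~\ref{App:Tiling}. Fix an expanding tiling. For each side $S_{z,i}$ take a Fourier basis of $\mathrm{span}\{\ket{a}:a\in S_{z,i}\}$, and for each tile take all tensor products of these vectors. Since the tiles partition the cells, this yields an orthonormal basis $\mathcal{B}_d$ of $\mathcal{H}_A$ consisting of product vectors. If $\psi\in\mathcal{B}_d$ belongs to tile $z$, then $x\mapsto|\langle x|\psi\rangle|^2$ is the uniform distribution on $z$.

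Let $\Jb$ be the POVM that measures $\mathcal{B}_d$. Let $\Jt$ be the L\"uders instrument that measures only the tile,
\[
\Jt_z(\rho)=\Pi_z\rho\,\Pi_z,\qquad \Pi_z=\bigotimes_{i=1}^p\ \sum_{a\in S_{z,i}}\proj{a}.
\]
Both have product Kraus operators.

\subsection{Identification of Product States: Arbitrary Blocklength}

\begin{theorem}\label{Thm:Outer}
Let $d$ be large, $n\ge1$ and $0<\theta\le1$. If a $K$-protocol for $\mathcal{B}_d$ identifies all $n$ copies with probability at least $s^{-\theta^2n}$, then
\[
\log K\ \ge\ \bigl(p-1-c(\eps+\theta)\bigr)\,n\log d .
\]
\end{theorem}

\begin{proof}
Put $\kappa=\theta^2n\log s$. Let $\{E_m\}$ be the POVM on $A^n$ whose outcome is the transcript, and let $\psi_m\in\mathcal{B}_d^{\otimes n}$ be the guess made on transcript $m$. Define
\[
P(x^n,m)=d^{-pn}\bra{x^n}E_m\ket{x^n},\qquad U_m(x^n)=|\langle x^n|\psi_m\rangle|^2 .
\]
Thus $P$ describes a run of the protocol on independent uniform cells $X_1,\dots,X_n$, and $U_m=\prod_tU_{m,t}$, where $U_{m,t}$ is uniform on the tile guessed for copy $t$. Let $Z_t$ be the tile containing $X_t$. Let $i_j$ be the Tx who speaks at step $j$, with $i_j=1$ if the Rx speaks.

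\step{Analysis outline:} In (i) we replace $P$ by a distribution $Q$ under which the transcript reveals the tiles but little about the positions within them. In (ii) we make the second property hold copy by copy. We then consider how much the messages depend on inputs that their senders do not hold. In (iii) this quantity is bounded above by the entanglement, and in (iv) it is bounded below using expansion.

\step{(i) Change of measure.}
Let $b_m=\sum_{x^n}\sqrt{P(x^n,m)U_m(x^n)}$ and $\alpha=\sum_mb_m^2$. An entry of a positive matrix is at most, in modulus, the geometric mean of the two corresponding diagonal entries. Therefore
\[
e^{-\kappa}\le d^{-pn}\sum_m\bra{\psi_m}E_m\ket{\psi_m}\le\alpha .
\]
Define the distribution $Q(x^n,m)=\alpha^{-1}b_m\sqrt{P(x^n,m)U_m(x^n)}$. Then $Q(m)=b_m^2/\alpha$, and on the support of $Q$,
\[
\frac{Q(x^n,m)}{P(x^n,m)}\cdot\frac{Q(x^n|m)}{U_m(x^n)}=\frac1\alpha .
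\]
Taking logarithms and expectations gives
\begin{equation}\label{Eq:Tilt}
D(Q\|P)+\E_QD\bigl(Q(\cdot|M)\,\|\,U_M\bigr)\le\kappa .
\end{equation}
From now on, probabilities and information quantities refer to $Q$. Under $Q$, each $Z_t$ equals the guessed tile and so is a function of $M$.

\step{(ii) Patches.}
For $t\notin F'\subseteq[n]$, define
\[
\sigma(t|F')=\E D\bigl(Q(X_t=\cdot\,|M,X_{F'})\,\|\,U_{M,t}\bigr)=\E\log|Z_t|-H(X_t|M,X_{F'}).
\]
This is nonnegative and nondecreasing in $F'$. Let $\sigma_k$ be its average over all pairs $(t,F')$ with $|F'|=k-1$. Then $\sigma_1\le\dots\le\sigma_n$. The chain rule, averaged over all orderings of $[n]$, and \eqref{Eq:Tilt} give $\sum_k\sigma_k\le\kappa$. With $n'=n-\lceil\theta n\rceil+1$, it follows that $\sigma_{n'}\le\kappa/(\theta n)$. So there is a set $F\subseteq[n]$ with
\begin{equation}\label{Eq:F}
|F|=n'\ge(1-\theta)n,\qquad\sum_{t\in F}\sigma(t|F\setminus t)\le\kappa/\theta .
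\end{equation}

A \emph{patch} is a nonempty subset of a tile. It is \emph{small} if it has fewer than $s^{p-1/2}$ cells, and \emph{large} otherwise. For $t\in F$, let $\nu=Q(X_t=\cdot\,|M,X_{F\setminus t})$. Draw $\tau$ uniformly from $(0,1]$, independently of everything else, and define the patch
\[
V_t=\{x:\nu(x)\ge\tau\,\nu(X_t)\}.
\]
Given $(M,X_{F\setminus t})$, the point $(X_t,\tau\nu(X_t))$ is uniformly distributed under the graph of $\nu$. Consequently,
\begin{equation}\label{Eq:Uniform}
\text{given }(M,X_{F\setminus t},V_t),\text{ the cell }X_t\text{ is uniform on }V_t .
\end{equation}

Let $q_t$ be the probability that $V_t$ is small. Suppose first that $Z_t$ is proper. The level sets of $\nu$ are nested, so $V_t$ can be small only if $X_t$ lies in the largest small level set $B$, which we take to be empty if there is none. As $U_{M,t}(B)\le s^{-1/2}$, Lemma~\ref{Lem:DV} with $f=\frac14(\log s)\mathbf{1}_B$ gives
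\[
\tfrac14\nu(B)\log s\le D(\nu\|U_{M,t})+s^{-1/4}.
\]
Next, let $N_1$ be the number of $t\in[n]$ for which $Z_t$ is a single cell. Under $P$ the cells are independent and uniform. So (T1), \eqref{Eq:Tilt} and Lemma~\ref{Lem:DV} with $f=N_1\log s$ give $\E[N_1]\log s\le\kappa+n/s$. Combining these bounds with \eqref{Eq:F},
\begin{equation}\label{Eq:Small}
\sum_{t\in F}q_t\le\frac{\kappa+n/s+4\kappa/\theta+4ns^{-1/4}}{\log s}\le(5\theta+\eps)n .
\end{equation}
The last step uses $s^{-1/4}\le\eps$ and $\log s\ge5$.

\step{(iii) Upper bound on the cross information.}
Define
\[
\Delta=\sum_{j=1}^LI\bigl(M_j;X_F\,\big|\,X_F^{(i_j)},M^{j-1}\bigr).
\]
The conditional law $P(m|x_F)$ is the transcript law of a $K$-protocol on the copies in $F$, in which the Txs prepare the other copies locally in the maximally mixed state. By Lemma~\ref{Lem:Dom}, there are stochastic matrices $w_j$ with
\[
P(m|x_F)\le K\prod_jw_j(m_j|x_F^{(i_j)},m^{j-1}).
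\]
Replacing the conditional law of $M_j$ given $(X_F^{(i_j)},M^{j-1})$ by $w_j$ adds a nonnegative relative entropy to the $j$th term of $\Delta$. Hence, by \eqref{Eq:Tilt},
\begin{equation}\label{Eq:Upper}
\Delta\le\E\log\frac{Q(M|X_F)}{\prod_jw_j(M_j|X_F^{(i_j)},M^{j-1})}\le\log K+\E\log\frac{Q(M|X_F)}{P(M|X_F)}\le\log K+\kappa .
\end{equation}

\step{(iv) Lower bound on the cross information.}
Let $\beta=\eps/(2d)$. A \emph{random list for the tile $z$} is a subset of $\mathcal{Z}$ that contains $z$, and contains each other tile independently with probability $\beta$. For $t\in F$, let $G_t$ be a random list for $Z_t$, drawn with fresh randomness. By the chain rule,
\begin{equation}\label{Eq:Split}
\Delta=I(M;X_F)-I(M;G_F)-\sum_j\Bigl(I(M_j;X_F^{(i_j)}|M^{j-1})-I(M_j;G_F|M^{j-1})\Bigr).
\end{equation}
Since $Z_F$ is a function of $M$ and also of $X_F$, \eqref{Eq:Tilt} gives
\[
I(M;X_F)\ge H(Z_F)\ge H(X_F)-n'p\log s\ge n'p\log(d/s)-\kappa .
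\]
A random list for $z$ has relative entropy $\log(1/\beta)$ with respect to a subset that contains every tile independently with probability $\beta$. So $I(M;G_F)\le I(Z_F;G_F)\le n'\log(2d/\eps)$.

To bound the sum in \eqref{Eq:Split}, fix $i\in[p]$ and replace the lists by Tx $i$'s inputs one copy at a time. Let $W_t$ consist of $X^{(i)}_{t'}$ for $t'<t$ and $G_{t'}$ for $t'>t$, where $t'\in F$. For every $j$, telescoping gives
\[
I(M_j;X_F^{(i)}|M^{j-1})-I(M_j;G_F|M^{j-1})=\sum_{t\in F}\Bigl(I(M_j;X_t^{(i)}|W_t,M^{j-1})-I(M_j;G_t|W_t,M^{j-1})\Bigr).
\]
By \eqref{Eq:Uniform}, $(W_t,M)-V_t-(X_t,G_t)$ is a Markov chain. Lemma~\ref{Lem:List} therefore shows that the $t$th term, summed over the steps $j$ with $i_j=i$, is at most $(p+1)(8\eps+q_t)\log d$. Summing over $t$ and $i$ and using \eqref{Eq:Small}, the sum in \eqref{Eq:Split} is at most $p(p+1)(9\eps+5\theta)n\log d$.

\step{Collecting the bounds.}
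From \eqref{Eq:Upper}, \eqref{Eq:Split} and $\kappa\le n\log s$,
\[
\log K\ge n'(p-1)\log d-n\bigl((p+2)\log s+\log(2/\eps)\bigr)-p(p+1)(9\eps+5\theta)\,n\log d .
\]
By \eqref{Eq:Growth}, the second term is at most $\eps n\log d$ in magnitude for large $d$. Since $n'\ge(1-\theta)n$, the theorem follows.
\end{proof}

With $K=d^{(p-1)k}$, the Txs can teleport $k$ copies to Tx $1$ and identify them without error. Because $s\to\infty$, the exponent in Theorem~\ref{Thm:Outer} is large enough to show that little more can be done.

\begin{theorem}[Teleportation is nearly optimal at every accuracy]\label{Thm:Threshold}
For every $p\ge2$ and $\delta\in(0,1)$ there is a $d_0(p,\delta)$ such that the following holds for all $d\ge d_0(p,\delta)$, $n\ge1$ and $K\ge1$. In any $K$-protocol for $\mathcal{B}_d$ on $n$ copies, the number $N$ of identified copies satisfies
\[
\Pr\Bigl[N\ge\frac{\log K}{(p-1)\log d}+\delta n\Bigr]\le\delta^n .
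\]
\end{theorem}

\begin{proof}
Let $k\ge\delta n$ be the ceiling of the displayed threshold. We may assume $k\le n$. Then
\[
\log K\le(p-1)(k-\delta n)\log d\le(p-1-\delta)\,k\log d .
\]
Take $\theta=\delta/(2c)$, and $d$ so large that $c\eps<\delta/2$. Fix any $k$ of the copies. The others are on average maximally mixed and can be prepared locally, so we obtain a $K$-protocol on these $k$ copies. By Theorem~\ref{Thm:Outer}, it identifies all of them with probability less than $s^{-\theta^2k}\le s^{-\theta^2\delta n}$. A union bound gives $\Pr[N\ge k]\le(2s^{-\theta^2\delta})^n$, which is at most $\delta^n$ once $d$ is large enough.
\end{proof}

For $n=1$, the theorem says that a protocol with $K\le d^{(p-1)(1-\delta)}$ identifies a single state with probability at most $\delta$.

\subsection{Instrument Simulation: Asymptotic Regime}

\begin{theorem}[Entanglement cost]\label{Thm:Cost}
Let $d$ be large and $E_0=(p-1-c\eps)\log d$.
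\begin{itemize}
\item[(a)] $E_0\le E(\Jb)\le E(\Jt)\le(p-1)\log d$. In particular, both costs are $(p-1-o(1))\log d$.
\item[(b)] Let $\gamma>0$. If a $K$-protocol on $n$ copies with $\log K\le n(E_0-\gamma\log d)$ $\eta$-simulates $\Jb$ or $\Jt$, then $\eta\ge2-2s^{-(\gamma/c)^2n}$.
\item[(c)] Suppose that entanglement is supplied only on the links between Tx $i$ and the Rx, at rate at most $E_i$ on link $i$. Simulating $\Jb$ or $\Jt$ with vanishing error requires $E_i\ge(1-c\eps)\log d$ for every $i$. Taking $E_i=\log d$ for every $i$ suffices.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Achievability.} Each Tx $i\ge2$ applies $\ket{a}\mapsto\ket{a}\ket{a}$ and teleports the second register to Tx $1$. Tx $1$ measures $\{\Pi_z\}$ on $A_1$ and the received registers, and announces $z$. It then measures each received register in the Fourier basis of $\mathbb{C}^d$ and announces the result. This leaves a known diagonal unitary on $A_i$, which Tx $i$ undoes. The protocol implements $\Jt$ exactly on every input, with $K=d^{p-1}$. For (c), all $p$ Txs send their second registers to the Rx, who performs these measurements.

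\step{Converse.} If $\Jt$ is followed by local Fourier measurements on the sides of the announced tile, the result is $\Jb$. By contractivity of the trace norm, an $\eta$-simulation of $\Jt$ thus yields one of $\Jb$ with the same entanglement. It remains to treat $\Jb$.

Consider the projector $\sum_{\psi\in\mathcal{B}_d^{\otimes n}}\proj{\overline\psi}_{R^n}\otimes\proj{y_\psi}$, where $y_\psi$ is the label of $\psi$ and the bar denotes complex conjugation. It has probability $1$ in the target state. In the simulated state, its probability is $d^{-pn}\sum_m\bra{\psi_m}E_m\ket{\psi_m}$, which is the probability of identifying all $n$ copies. That probability is therefore at least $1-\eta/2$.

Under the hypothesis of (b) we have $\gamma<c$, since $\log K\ge0$. Theorem~\ref{Thm:Outer} then gives $1-\eta/2<s^{-\theta^2n}$ for every $0<\theta<\gamma/c$. This proves (b), and with it the lower bound in (a).

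For (c), fix $i$ and choose $i'\ne i$. The other $p-2$ Txs teleport their inputs to Tx $i'$, who then plays every party except Tx $i$, including the Rx. This simulates $\Jb$ at rate $E_i+(p-2)\log d$, which is at least $E_0$ by (a).
\end{proof}

\begin{remark}
The POVM $\{\Pi_z\}$ of $\Jt$ needs no entanglement. The Txs measure in the computational basis and the Rx looks up the tile, so this POVM is separable in the sense of \cite{AHP,BP1}. The whole cost of $\Jt$ comes from preserving coherence within the tile.
\end{remark}

\begin{remark}
Our estimates are useful only for very large $d$, and we do not determine the lower-order term of the cost. The value $(p-1)\log d$ bounds the cost of every POVM. A general instrument may also need its outputs teleported back. We do not know whether an instrument with product Kraus operators can cost more than $(p-1)\log d$.
\end{remark}

\appendices
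\section{Useful Results}

\begin{lemma}[Variational inequality]\label{Lem:DV}
For distributions $Q,P$ and a real function $f$ on a finite set, $\E_Qf\le D(Q\|P)+\log\E_Pe^f$.
\end{lemma}

This standard fact is the nonnegativity of the relative entropy of $Q$ with respect to $Pe^f/\E_Pe^f$.

\begin{lemma}[Domination by a classical protocol]\label{Lem:Dom}
Let $P(m|x)$ be the transcript law of a $K$-protocol on the computational basis input $x$, of which Tx $i$ holds the part $x^{(i)}$. Let $i_j$ be the Tx who speaks at step $j$, with $i_j=1$ if the Rx speaks. There are stochastic matrices $w_j$ such that, for all $m$ and $x$,
\[
P(m|x)\le K\prod_jw_j(m_j|x^{(i_j)},m^{j-1}).
\]
\end{lemma}

\begin{proof}
Let $P_0(m|x)$ be the transcript law when every supplied pair is replaced by the maximally mixed state on the same two registers. In that run the parties' joint state, given the past messages, is a product state. Each factor depends only on those messages and on its owner's input. So $P_0$ is a product of stochastic matrices of the stated form, and it suffices to prove $P\le KP_0$.

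Fix $m$ and $x$. Let $\ket{\Omega}$ be the tensor product of the pairs supplied along $m$, and let $K_m\le K$ be the product of their Schmidt ranks. Composing the operations of party $l$ along $m$ gives a positive operator $O_l$ on its halves of these pairs, with
\[
P(m|x)=\bra{\Omega}\textstyle\bigotimes_lO_l\ket{\Omega},\qquad P_0(m|x)=K_m^{-2}\prod_l\Tr O_l .
\]
For unit vectors $e_l$, the number $\sqrt{K_m}\,\langle\Omega|\bigotimes_le_l\rangle$ is the complete contraction of a network of tensors of unit Euclidean norm, in which each index joins two different tensors. By Cauchy--Schwarz, contracting two tensors over all their shared indices gives a tensor whose norm is at most the product of theirs. Merging the tensors one at a time shows that $|\langle\Omega|\bigotimes_le_l\rangle|^2\le1/K_m$. Expanding each $O_l$ in its eigenbasis, we obtain $P(m|x)\le K_m^{-1}\prod_l\Tr O_l=K_mP_0(m|x)$.
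\end{proof}

\section{Expanding Tilings: Proof of Proposition~\ref{Prop:Exist}}\label{App:Tiling}
We place proper tiles one at a time, for as long as the set $\mathcal{U}$ of uncovered cells has density greater than $s^{-2}$. An array $(a_{i,k})\in[d]^{p\times s}$ is \emph{admissible} if the entries within each row are distinct and all cells $(a_{1,k_1},\dots,a_{p,k_p})$ lie in $\mathcal{U}$. The next tile is the product of the rows of a uniformly random admissible array.

We count admissible arrays by the convexity argument behind Erd\H{o}s's box theorem \cite{Erdos}. Start with a uniformly random cell, and replace its coordinates, one after another, by $s$ independent copies. By Jensen's inequality, after each replacement the probability that all resulting cells lie in $\mathcal{U}$ is at least the $s$th power of what it was before. The final probability is thus at least $s^{-2s^p}$. A uniform array has a repeated entry in some row with probability at most $ps^2/d$. By \eqref{Eq:Growth}, for large $d$ at least a fraction $\frac12s^{-2s^p}$ of all arrays are admissible. So the process runs until $\mathcal{U}$ has density at most $s^{-2}$. The remaining cells become single-cell tiles, and (T1) holds.

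Fix $i\in[p]$ and $T\subseteq[d]$ with $1\le|T|=h\le d^{1-\eps}$. A uniform array has at least $r$ entries of row $i$ in $T$ with probability at most $2^sd^{-\eps r}\le2^sd^{-p-3}$. Hence, whatever the history, the next tile satisfies $|S_{z,i}\cap T|\ge r$ with probability at most
\[
2^{s+1}s^{2s^p}d^{-p-3}\le d^{-p-2}.
\]
At most $d^p$ tiles are placed, so $h$ or more of them have this property with probability at most $(d^p\cdot d^{-p-2})^h=d^{-2h}$. There are at most $pd^h$ pairs $(i,T)$ with $|T|=h$. Therefore (T2) fails with probability at most $p\sum_{h\ge1}d^{-h}=p/(d-1)<1$. \hfill$\square$

\section{List Comparison Lemma}

\begin{lemma}\label{Lem:List}
Fix an expanding tiling with $d$ large. Let $V$ be a random patch that is small with probability $q$, and let $Z$ be its tile. Given $V$, let $X$ be uniform on $V$ and let $G$ be a random list for $Z$, with $\beta=\eps/(2d)$. Let $W,M_1,\dots,M_L$ be finite random variables such that $(W,M_1,\dots,M_L)-V-(X,G)$ is a Markov chain. Then, for every $i\in[p]$,
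\[
\sum_{j=1}^L\Bigl[I(M_j;X^{(i)}|W,M^{j-1})-I(M_j;G|W,M^{j-1})\Bigr]_+\le(p+1)(8\eps+q)\log d .
\]
\end{lemma}

\begin{proof}
Write $Y=X^{(i)}$ and let $\mathcal{V}$ be the set of patches. By \eqref{Eq:Growth}, $|\mathcal{V}|\le d^p2^{s^p}\le d^{p+1}$. For a real vector $\mu$ on $\mathcal{V}$, let $\mu_X,\mu_Y,\mu_Z,\mu_G$ be its images under the channels from $V$ to $X,Y,Z,G$, and let $\mu_V=\mu$. Set
\[
u=\eps^{-2}d^{\,\eps-1},\qquad\omega(y)=y\log y-(y+u)\log(y+u).
\]
The function $\omega$ is decreasing and convex on $[0,\infty)$, with $\omega''(y)=\frac1y-\frac1{y+u}$. For a distribution $\mu$ on $\mathcal{V}$, define
\begin{equation}\label{Eq:Psi}
\Psi(\mu)=-7\eps H(\mu)-H_\mu(X|Z)+\sum_{v\text{ small}}\mu(v)\log\mu(v)+\sum_{a\in[d]}\omega(\mu_Y(a)).
\end{equation}
Each of the four terms is convex. We claim that
\begin{equation}\label{Eq:Claim}
\Gamma(\mu)=\Psi(\mu)+H(\mu_Y)-H(\mu_G)\quad\text{is convex.}
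\end{equation}

\step{The claim implies the lemma.}
Let $\mu^j$ be the conditional law of $V$ given $(W,M^j)$, so that $(\mu^j)$ is a martingale. By the Markov chain,
\[
I(M_j;Y|W,M^{j-1})=\E H(\mu_Y^{j-1})-\E H(\mu^j_Y),
\]
and likewise for $G$. Jensen's inequality for $\Gamma$ bounds the difference of the two informations by $\E\Psi(\mu^j)-\E\Psi(\mu^{j-1})$. This increment is nonnegative, because $\Psi$ is convex. The sum in the lemma is therefore at most $\E\Psi(\mu^L)-\E\Psi(\mu^0)$.

The first term of \eqref{Eq:Psi} contributes at most $7\eps\log|\mathcal{V}|$ to this difference, and the second at most $p\log s$. The third term is nonpositive. If the small patches have total mass $w$, it is at least $-w\log(|\mathcal{V}|/w)$, so it contributes at most $q\log|\mathcal{V}|+1$. The fourth term is at most $d\,\omega(0)$, and by convexity it is at least $d\,\omega(1/d)$. It contributes at most
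\[
d\bigl(\omega(0)-\omega(1/d)\bigr)=\int_0^1\log\frac{y+ud}{y}\,dy\le1+\log(1+\eps^{-2}d^{\,\eps}).
\]
By \eqref{Eq:Growth}, the total is at most $(p+1)(7\eps+q)\log d+2\eps\log d$ for large $d$, as required.

\step{Reduction of the claim to a quadratic inequality.}
By continuity, it suffices to check the second derivative of $\Gamma$ at a strictly positive $\mu$, in a direction $\xi$ with $\sum_v\xi(v)=0$. For $S\in\{V,X,Y,Z,G\}$, let $\chi_S=\sum\xi_S^2/\mu_S$, the sum being over the possible values of $S$. This is the second derivative of $-H(\mu_S)$. Also let
\[
\chi_{\mathrm{sm}}=\sum_{v\text{ small}}\frac{\xi(v)^2}{\mu(v)},\qquad\|\zeta\|_*^2=\sum_{a\in[d]}\frac{\zeta_Y(a)^2}{\mu_Y(a)+u}.
\]
Here $\|\cdot\|_*$ is a seminorm on real vectors $\zeta$ on $\mathcal{V}$. The fourth term of \eqref{Eq:Psi} has second derivative $\chi_Y-\|\xi\|_*^2$. Hence \eqref{Eq:Claim} follows from
\begin{equation}\label{Eq:Hess}
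\|\xi\|_*^2\le\chi_G+(\chi_X-\chi_Z)+\chi_{\mathrm{sm}}+7\eps\chi_V .
\end{equation}
We use Cauchy--Schwarz in the form
\begin{equation}\label{Eq:CS}
\Bigl(\sum_ky_k\Bigr)^2\Big/\sum_kw_k\le\sum_ky_k^2/w_k\qquad(w_k>0).
\end{equation}
Call a tile \emph{heavy} if $\mu_Z(z)\ge1/d$, and \emph{light} otherwise. Let $\chi_{\mathrm{h}}=\sum_{z\text{ heavy}}\xi_Z(z)^2/\mu_Z(z)$, so that $\chi_{\mathrm{h}}\le\chi_V$ by \eqref{Eq:CS}. Write $\xi=\xi'+\xi''$, where $\xi''$ is the restriction of $\xi$ to the large patches of light tiles. We show that the list detects changes on heavy tiles, and that expansion makes $\|\xi''\|_*$ small.

\step{An upper bound on $\chi_{\mathrm{h}}$.}
Let $\phi=\xi_Z/\mu_Z$ on heavy tiles and $\phi=0$ on light tiles. Define
\[
f(G)=\sum_z\phi(z)\,\frac{\mathbf{1}\{z\in G\}-\beta}{1-\beta}.
\]
Then $\E[f|Z=z]=\phi(z)$. Since heavy tiles have mass at least $1/d$,
\[
\operatorname{Var}(f|Z=z)\le\frac{\beta}{1-\beta}\sum_{z'}\phi(z')^2\le\frac{\beta d}{1-\beta}\,\chi_{\mathrm{h}}\le\eps\chi_{\mathrm{h}} .
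\]
It follows that $\sum\xi_Gf=\chi_{\mathrm{h}}$ and $\sum\mu_Gf^2\le(1+\eps)\chi_{\mathrm{h}}$. Completing the square gives $\chi_G\ge2\sum\xi_Gf-\sum\mu_Gf^2\ge(1-\eps)\chi_{\mathrm{h}}$. Thus
\begin{equation}\label{Eq:Heavy}
\chi_{\mathrm{h}}\le\chi_G+\eps\chi_V .
\end{equation}

\step{An upper bound on $\|\xi'\|_*$.}
The number $\xi'_Y(a)$ is the sum of $\xi_X(x)$ over the cells $x$ of heavy tiles with $x^{(i)}=a$, plus the sum of $\xi(v)\Pr[Y=a|V=v]$ over the small patches $v$ of light tiles. The corresponding sum for $\mu$ is at most $\mu_Y(a)$. So \eqref{Eq:CS} gives
\begin{equation}\label{Eq:Prime}
\|\xi'\|_*^2\le\sum_{z\text{ heavy}}\ \sum_{x\in z}\frac{\xi_X(x)^2}{\mu_X(x)}+\chi_{\mathrm{sm}}\le\chi_{\mathrm{h}}+(\chi_X-\chi_Z)+\chi_{\mathrm{sm}} .
\end{equation}
The second inequality holds because, by \eqref{Eq:CS}, each tile makes a nonnegative contribution to $\chi_X-\chi_Z$. Applying \eqref{Eq:CS} patch by patch also gives $\|\xi'\|_*^2\le\chi_V$.

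\step{An upper bound on $\|\xi''\|_*$.}
By duality, there is a function $g:[d]\to\mathbb{R}$ with $\sum_a(\mu_Y(a)+u)g(a)^2=1$ and $\|\xi''\|_*=\sum_ag(a)\xi''_Y(a)$. By Cauchy--Schwarz,
\begin{equation}\label{Eq:Dual}
\|\xi''\|_*\le\sqrt{\chi_V}\,\Bigl(\sum_v\mu(v)\,\E[g(Y)|V=v]^2\Bigr)^{1/2},
\end{equation}
where $v$ ranges over the large patches of light tiles. Such a patch lies in a proper tile $z$, and $\Pr[Y=a|V=v]\le s^{p-1}/|v|\le s^{-1/2}$ for every $a$. Let $h(z)$ be the $r$th largest value of $|g|$ on $S_{z,i}$. Then $\Pr[\,|g(Y)|>h(z)\mid V=v]\le r/\sqrt s\le\eps^2$, and so
\[
\bigl|\E[g(Y)|V=v]\bigr|\le h(z)+\eps\,\E[g(Y)^2|V=v]^{1/2}.
\]
By Minkowski's inequality and $\sum_a\mu_Y(a)g(a)^2\le1$, the last factor in \eqref{Eq:Dual} is at most
\begin{equation}\label{Eq:Mink}
\Bigl(\sum_{z\text{ light, proper}}\mu_Z(z)h(z)^2\Bigr)^{1/2}+\eps .
\end{equation}

We now use expansion. Let $T_\lambda=\{a:|g(a)|>\lambda\}$. For $\lambda\ge\eps$ we have $|T_\lambda|\le1/(u\eps^2)=d^{1-\eps}$. A proper tile with $h(z)>\lambda$ has $|S_{z,i}\cap T_\lambda|\ge r$, so by (T2) there are at most $|T_\lambda|$ such tiles. Consequently,
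\[
\sum_{z:\,h(z)>\eps}h(z)^2=\int_0^\infty2\lambda\,\#\{z:h(z)>\max(\lambda,\eps)\}\,d\lambda\le\int_0^\infty2\lambda|T_\lambda|\,d\lambda=\sum_ag(a)^2\le\frac1u .
\]
Light tiles have mass below $1/d$. The sum in \eqref{Eq:Mink} is therefore at most $\eps^2+1/(du)\le2\eps^2$, and $\|\xi''\|_*\le\frac52\eps\sqrt{\chi_V}$.

\step{Collecting the bounds.}
For large $d$ we have $\eps\le1/8$. The triangle inequality and $\|\xi'\|_*^2\le\chi_V$ give
\[
\|\xi\|_*^2\le\|\xi'\|_*^2+\bigl(5\eps+\tfrac{25}4\eps^2\bigr)\chi_V\le\|\xi'\|_*^2+6\eps\chi_V .
\]
Substituting \eqref{Eq:Prime} and then \eqref{Eq:Heavy} yields \eqref{Eq:Hess}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Winter} A.~Winter, ```Extrinsic' and `intrinsic' data in quantum measurements: asymptotic convex decomposition of positive operator valued measures,'' \emph{Commun. Math. Phys.}, vol.~244, 2004.
\bibitem{WHBH} M.~M. Wilde, P.~Hayden, F.~Buscemi, and M.-H. Hsieh, ``The information-theoretic costs of simulating quantum measurements,'' \emph{J. Phys. A}, vol.~45, 453001, 2012.
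\bibitem{AHP} T.~A. Atif, M.~Heidari, and S.~S. Pradhan, ``Faithful simulation of distributed quantum measurements with applications in distributed rate-distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~2, 2022.
\bibitem{BP1} I.~Bernard and A.~Padakandla, ``Distributed instrument simulation with quantum side information in the one-shot regime,'' arXiv:2109.12586.
\bibitem{BP2} I.~Bernard and A.~Padakandla, ``Efficient one-shot simulation of network instruments and multi-party purity distillation,'' arXiv:2611.09641.
\bibitem{BDF} C.~H. Bennett, D.~P. DiVincenzo, C.~A. Fuchs, T.~Mor, E.~Rains, P.~W. Shor, J.~A. Smolin, and W.~K. Wootters, ``Quantum nonlocality without entanglement,'' \emph{Phys. Rev. A}, vol.~59, 1070, 1999.
\bibitem{CLMO} A.~M. Childs, D.~Leung, L.~Man\v{c}inska, and M.~Ozols, ``A framework for bounding nonlocality of state discrimination,'' arXiv:1206.5822.
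\bibitem{CB} S.~Croke and S.~M. Barnett, ``Difficulty of distinguishing product states locally,'' arXiv:1701.02579.
\bibitem{Cohen} S.~M. Cohen, ``Understanding entanglement as resource: locally distinguishing unextendible product bases,'' arXiv:0708.2396.
\bibitem{BBKW} S.~Bandyopadhyay, G.~Brassard, S.~Kimmel, and W.~K. Wootters, ``Entanglement cost of nonlocal measurements,'' arXiv:0809.2264.
\bibitem{Ban} S.~Bandyopadhyay, ``Simple proof of conditions requiring maximal entanglement for local state verification and discrimination,'' arXiv:2611.05317.
\bibitem{AK} S.~Akibue and G.~Kato, ``Bipartite discrimination of independently prepared quantum states as a counterexample to a parallel repetition conjecture,'' arXiv:1802.00160.
\bibitem{TW} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, 2020.
\bibitem{BRWY} M.~Braverman, A.~Rao, O.~Weinstein, and A.~Yehudayoff, ``Direct products in communication complexity,'' in \emph{Proc. IEEE FOCS}, 2013.
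\bibitem{KM} J.~K\"orner and K.~Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}, North-Holland, 1977.
\bibitem{vD} M.~van Dijk, ``On a special class of broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~2, 1997.
\bibitem{MP} A.~Makur and Y.~Polyanskiy, ``Comparison of channels: criteria for domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~8, 2018.
\bibitem{Erdos} P.~Erd\H{o}s, ``On extremal problems of graphs and generalized graphs,'' \emph{Israel J. Math.}, vol.~2, 1964.
\end{thebibliography}
\end{document}
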